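# Fully trained deep physics-informed neural networks of polylogarithmic width for imperfect contact problems with piecewise analytic solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the training of axis-augmented physics-informed neural networks for the steady heat equation with Kapitza resistance. The network has any fixed number $n\ge2$ of hidden tanh layers of width $N$. All parameters are trained on the usual collocation loss, without regularization. The first layer is initialized uniformly at scale $N^\gamma$, with $\gamma>0$ small, and the other layers by the Kaiming rule. Suppose that the geometry and the solution are piecewise analytic and that the training points are well spread. We prove that, for large $N$ and with probability at least $1-1/N$, gradient descent and two versions of the Levenberg–Marquardt method return a network with piecewise $H^1$-error at most $\exp(-N^{\gamma/4}/3)$. The width and the number of training points are thus polylogarithmic in the tolerance $\varepsilon$. With increasing damping, the Levenberg–Marquardt method takes $O(\log\log(1/\varepsilon))$ iterations. With probability tending to one, gradient descent with step $N^{-2}$ takes at least a positive power of $1/\varepsilon$. Piecewise $W^{s,\infty}$ solutions, $s\ge3$, are computed at an algebraic rate. The key fact is that the nonlinear part of a deep network lies in the range of its own Jacobian, with controlled coefficients, up to a remainder of size $\exp(-N^{c})$.

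**Keywords:** physics-informed neural network; imperfect contact; deep network; Levenberg–Marquardt method; optimization error; error analysis

**Mathematics Subject Classification:** 65N12, 65N15, 65K10, 68T07

## 1. Introduction

When two materials are in imperfect contact, the temperature jumps across their interface in proportion to the heat flux. The jump is itself unknown, which complicates mesh-based methods. Oh and Jo [1] solved this problem with a physics-informed neural network (PINN) [2]. Following Hu, Lin and Lai [3], they gave the network an extra input that labels the subdomain. With two small hidden tanh layers, trained by the Levenberg–Marquardt (LM) method, they observed errors of order $10^{-7}$.

Their analysis shows that networks with small residual exist and that a small residual gives a small error. For three reasons, it does not cover the computed network. The stability constant depends on the $C^1$-norm of that network. The discrete loss is assumed to be close to the continuous residual, which can fail for general networks [4]. Finally, nothing guarantees that the optimizer finds a small loss, and [1, Section 4.3] suggests this as the reason why the observed errors stagnate.

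The last difficulty is shared by deep networks in general. Networks that approximate an analytic function with size polylogarithmic in the accuracy are known to exist [5, 6]. Guarantees for training, however, usually compare the network with its linearization at the initial parameters [7, 8]. This comparison is accurate only to a negative power of the width $N$.

For PINNs with one hidden layer, Xu et al. [9] prove quadratic convergence of natural gradient descent at a width of order $\lambda_0^{-3}$, where $\lambda_0$ is the smallest eigenvalue of the tangent kernel matrix. Nießen and Müller [10] avoid $\lambda_0$ and obtain a loss bound containing a term $N^{-1/2}$. Second-order training is studied in the overparameterized limit in [11], and interface problems are analyzed for randomized networks in [12]. Polylogarithmic width is known to suffice for classification with a margin [13, 14], where function values need not be accurate. We know of no earlier result of this strength for least-squares training of several hidden layers.

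In this work, we close the three gaps for every fixed depth $n\ge2$. We assume piecewise analytic geometry, well-spread training points, large width, and a first layer initialized at scale $N^\gamma$. With high probability, we obtain the following: 1) for piecewise analytic solutions, the trained network has $H^1$-error at most $\exp(-N^{\gamma/4}/3)$, and it still converges under the $W^{3,\infty}$ hypothesis of [1]; 2) this holds for gradient descent, for Marquardt's damping rule with a sufficient decrease test and a lower bound on the damping, and for an increasing damping schedule; 3) in the analytic case, the last method needs $O(\log N)$ iterations, while gradient descent with step $N^{-2}$ needs at least $\exp(cN^{\gamma/4})$.

Our bound on the linearization error is far larger than the final error, so we show that training cancels it. The network and its parameter derivatives belong to an algebra of holomorphic functions on a thin complex tube. If the tube almost reaches the poles of the first layer, then the last hidden layer spans this whole algebra, up to a negligible remainder. The curvature of the residual can therefore be measured against the Jacobian itself, and $\lambda_0$ never appears.

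Conditions of this type are familiar from affine invariant Newton theory [15] and from range invariance in inverse problems [16]. The new point is that a random deep network satisfies one. We also use the Fourier representation by ridge functions [17] and the Hessian estimate through sup-norms of backpropagated vectors [8].

Section 2 describes the problem and the training schemes. Section 3 proves the error estimates, Section 4 compares the optimizers, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Method

We write $\|\cdot\|_{s,G}$ for the norm of $H^s(G)$ and $\|\cdot\|_{s,\Omega^\pm}$ for the broken norm over the two subdomains. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. The product $a\cdot b$ is bilinear, also for complex vectors, and $\odot$ is the entrywise product. Matrices carry the operator norm.

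### 2.1. Heat equation under imperfect contact

Let $\Omega\subset[-1,1]^d$, $d\ge2$, be a Lipschitz domain, divided by an interface $\Gamma$ into Lipschitz subdomains $\Omega^\pm$. The interface may meet $\partial\Omega$. On $\Gamma$, let $\partial_{\mathbf n}$ be the normal derivative pointing out of $\Omega^-$, and let $[v]=v^+-v^-$. For positive constants $\alpha$ and $k=k^\pm$, the temperature satisfies

$$
\begin{aligned}
-k\Delta T&=f&&\text{in }\Omega^+\cup\Omega^-,\\
[T]=\alpha k^-\partial_{\mathbf n}T^-,\qquad [k\partial_{\mathbf n}T]&=0&&\text{on }\Gamma,\\
T&=g&&\text{on }\partial\Omega.
\end{aligned}\tag{2.1}
$$

### 2.2. Physics-informed neural network

Put $D=d+1$, $\zeta=(\mathbf x,z)\in\mathbb R^D$ and $\sigma=\tanh$. The network with $n\ge2$ hidden layers of width $N$ is

$$
a^0=\zeta,\qquad y^l=W^la^{l-1}+b^l,\qquad a^l=\sigma(y^l)\ \ (l\le n),\qquad \phi_\theta=y^{n+1}\in\mathbb R.
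$$

The vector $\theta$ contains all weights and biases. A function of $\zeta$ defines a piecewise function on $\Omega$ by taking $z=\pm1$ on $\Omega^\pm$.

Choose $M^\pm$, $M^\Gamma$ and $M^\partial$ training points in $\Omega^\pm$, on $\Gamma$ (where the normal exists), and on $\partial\Omega$. For a piecewise $C^2$ function $v$, let $Av$ be the vector with entries

$$
\frac{k^\pm\Delta v(\mathbf x_i^\pm)}{\sqrt{M^\pm}},\qquad
\frac{([v]-\alpha k^-\partial_{\mathbf n}v^-)(\mathbf x_i^\Gamma)}{\sqrt{M^\Gamma}},\qquad
\frac{[k\partial_{\mathbf n}v](\mathbf x_i^\Gamma)}{\sqrt{M^\Gamma}},\qquad
\frac{v(\mathbf x_i^\partial)}{\sqrt{M^\partial}}.
$$

Then $|Av|\le C\|v\|_{C^2(\Omega^\pm)}$, and $AT$ is determined by $f$ and $g$. The loss of [1] is

$$
\mathcal L(\theta)=|r(\theta)|^2,\qquad r(\theta)=A(\phi_\theta-T).
$$

We denote the Jacobian of $r$ by $J$ and put $K=JJ^\top$.

### 2.3. Initialization and training

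Let $\Lambda=N^\gamma$. The initial parameter $\theta_0$ has independent entries, chosen as follows.

- The weights and bias $\xi=(w,b)$ of each first-layer node are uniform in $Q=[-\Lambda,\Lambda]^D\times[-2D\Lambda,2D\Lambda]$.
- For $2\le l\le n+1$, the entries of $W^l$ are uniform in $[-\sqrt{6/N},\sqrt{6/N}]$, and $b^l=0$.

The second item is the Kaiming rule [18] used in [1]. An enlarged first layer is also used in practice; see, for instance, [19].

The LM step [20] with damping $\mu$, and its predicted relative decrease, are

$$
\delta=-J^\top(K+\mu)^{-1}r,\qquad q=\frac{r\cdot K(K+\mu)^{-1}r}{|r|^2}.\tag{2.2}
$$

Given a tolerance $\varepsilon$, put $\lambda=N^{9/20}\varepsilon/4$. We study three schemes, each stopped as soon as $\mathcal L\le\varepsilon^2$.

- **(I) Increasing damping.** Accept every step, with $\mu_t=\lambda^2\beta_t^2$ and $\beta_t=\exp((3/2)^t-1)$ for $t\ge0$.
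- **(M) Marquardt's rule.** Start with any $\mu\in[\lambda^2,N^2]$. If $\mathcal L(\theta+\delta)\le(1-q/4)\mathcal L(\theta)$, accept the step and replace $\mu$ by $\max\{\lambda^2,\mu/1.3\}$. Otherwise reject it and replace $\mu$ by $3\mu$. The factors are those of [1].
- **(G) Gradient descent.** Set $\theta_{t+1}=\theta_t-N^{-2}\nabla\mathcal L(\theta_t)$.

## 3. Error estimates

The analysis has three main steps.

- (Theorem 3.6) Near $\theta_0$, the last hidden layer approximately spans an algebra of holomorphic functions.
- (Theorem 3.9) Each scheme stays near $\theta_0$ and reaches the tolerance.
- (Theorem 3.11) The resulting network is close to $T$ in the piecewise $H^1$-norm.

A *patch* is the image of $[0,1]^{d'}$, where $d'=d$ or $d-1$, under an injective immersion that is real analytic near this cube. We put $p=\Lambda^{1/4}$ and $h=\Lambda^{-d-1}$.

**Assumption 3.1.** The sets $\overline{\Omega^\pm}$ are finite unions of $d$-dimensional patches. The sets $\overline\Gamma$ and $\partial\Omega\cap\partial\Omega^\pm$ are finite unions of $(d-1)$-dimensional patches. Overlaps are allowed. For a fixed $c_0>0$ and each patch, the image of every open axis-parallel cube of side $h$ in $[0,1]^{d'}$ contains at least the fraction $c_0h^{d'}$ of the corresponding training points.

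All three geometries of [1] are of this kind. The condition on the points holds for Chebyshev or uniform tensor grids with $C/h$ points per direction, together with equally fine grids on the surface patches. Thus $O(\Lambda^{d(d+1)})$ points suffice.

**Assumption 3.2.** One of the following holds.

- (R1) Each $T|_{\Omega^\pm}$ is real analytic in a neighborhood of $\overline{\Omega^\pm}$, and $\varepsilon=e^{-p/2}$.
- (R2) Each $T|_{\Omega^\pm}$ lies in $W^{s,\infty}(\Omega^\pm)$ for an integer $s\ge3$, and $\varepsilon=\Lambda^{2-s}\log\Lambda$.

Both assumptions are in force from now on. Constants $C,c>0$ do not depend on $N$ or on the number of training points. We write $X\prec Y$ if $X\le\Lambda^CY$ for all large $N$, with an exponent depending only on $d$ and $n$. This notation absorbs constants and powers of $\log N$. Finitely many such exponents occur. We fix $0<\gamma\le\gamma_0(d,n)$ so small that all the corresponding powers of $\Lambda$ are at most $N^{1/100}$, and then take $N$ large.

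Define the tube

$$
\mathbb T=\{\zeta\in\mathbb C^D:\ |\operatorname{Re}\zeta|_\infty\le3,\ |\operatorname{Im}\zeta|_1\le\tau\},\qquad \tau=\frac{\pi/2-2/p}{\Lambda}.
$$

Let $\mathcal H$ be the algebra of functions holomorphic near $\mathbb T$, with the supremum norm $\|\cdot\|_{\mathbb T}$. Cauchy's estimates give $\|F\|_{C^2([-1,1]^D)}\prec\|F\|_{\mathbb T}$. For $\xi=(w,b)\in Q$, the function $\sigma_\xi(\zeta)=\sigma(w\cdot\zeta+b)$ belongs to $\mathcal H$.

### 3.1. The network near its initialization

Let $R=N^{-2/5}$. If $|\theta-\theta_0|\le R$, then $|\operatorname{Im}y^1_j|\le\pi/2-1/p$ on $\mathbb T$. Since

$$
|\cosh(t+it')|\ge\cosh t\cos t',\tag{3.1}
$$

the functions $\sigma,\sigma',\sigma''$ are $O(p),O(p^2),O(p^3)$ on this strip. They are bounded on the strip $|\operatorname{Im}y|\le1$.

Let $\partial_\delta$ denote the derivative in a parameter direction $\delta$, with blocks $\delta W^i$ and $\delta b^i$. Then

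$$
\partial_\delta y^i=\delta W^ia^{i-1}+\delta b^i+W^i\partial_\delta a^{i-1}.
$$

Suppose that $\|W^i\|\le C$ for $2\le i\le l$, and that $|\operatorname{Im}y^i|_\infty\le1$ on $\mathbb T$ for $2\le i<l$. Induction on $i$ gives, on $\mathbb T$,

$$
|\partial_\delta y^i|\prec N^{1/2}|\delta|\quad(i\le l),\qquad|\partial_\delta a^i|\prec N^{1/2}|\delta|\quad(i<l).\tag{3.2}
$$

The next lemma is proved in Appendix A. Here $\mathbb E_{\rm out}$ is the expectation over $W^{n+1}$ alone.

**Lemma 3.3.** *With probability at least $1-1/N$, the following hold at $\theta_0$, for all $\zeta,\zeta'\in\mathbb T$ and all nodes $j$.*

*(a) For $2\le l\le n$, we have $\|W^l\|\le C$ and $|y_j^l(\zeta)-y^l_j(\operatorname{Re}\zeta)|\le\Lambda^{-1/8}$.*

*(b) We have $|\phi(\zeta)|\prec1$, and $|\partial y_j^l/\partial a^i|_\infty\prec N^{-1/2}$ for $1\le i<l\le n+1$.*

*(c) For $2\le l\le n$, we have $|\nabla_\theta y_j^l(\zeta)\cdot\nabla_\theta\phi(\zeta')|\prec N^{1/2}$. The kernel $\Theta=\nabla_\theta\phi(\zeta)\cdot\nabla_\theta\phi(\zeta')$ satisfies $|\Theta-\mathbb E_{\rm out}\Theta|\prec N^{1/2}$.*

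*(d) There is $G\in\mathcal H$ with $c\le|G|\le C$ on $\mathbb T$ such that each $\xi\in Q$ has a vector $v\in\mathbb R^N$ with*

$$
|v|\prec N^{-1/2},\qquad\|v\cdot a^n-G\sigma_\xi\|_{\mathbb T}\le\Lambda^{-2D-2}.
$$

We work on this event. Our Euclidean bounds alone do not prevent a single node from acquiring a pole in $\mathbb T$. We therefore use a stronger norm and the corresponding convex set:

$$
\|\delta\|_*=\max\Big\{|\delta|,\ 4R\max_{2\le l\le n,\ j}\|\partial_\delta y_j^l(\theta_0)\|_{\mathbb T}\Big\},\qquad U=\{\theta:\|\theta-\theta_0\|_*\le R\}.
$$

**Lemma 3.4.** *For $\theta\in U$, all nodes belong to $\mathcal H$, (3.2) holds with $l=n+1$, and*

$$
\|\partial_\delta\partial_{\delta'}\phi_\theta\|_{\mathbb T}\prec N^{3/5}|\delta||\delta'|.
$$

*Proof.* Let $2\le l\le n+1$. Suppose that $|\operatorname{Im}y^i|_\infty\le1$ on $\mathbb T$ for $2\le i<l$ and all $\theta\in U$. This hypothesis is empty for $l=2$. Mark values at $\theta_0$ by a subscript $0$. By (3.2), $|y^i-y_0^i|\prec N^{1/2}R$ for $i\le l$.

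Fix $j$, and put $P^i=\partial y_j^l/\partial a^i$ and $S^i=\operatorname{diag}\sigma'(y^i)$. Then $P^{l-1}$ is the $j$th row of $W^l$, and $P^{i-1}=P^iS^iW^i$ for $2\le i<l$. Hence $|P^i|\le C$, and

$$
P^{i-1}-P_0^{i-1}=(P^i-P_0^i)S^iW^i+P_0^i(S^i-S_0^i)W^i+P^i_0S_0^i(W^i-W_0^i).
$$

By Lemma 3.3(b), the middle term has norm at most $C|P_0^i|_\infty|y^i-y_0^i|\prec R$. Downward induction gives $|P^i-P_0^i|\prec R$, and so $|P^i|_\infty\prec R$.

For unit vectors $\delta,\delta'$, put $E^i=\delta W^i\partial_{\delta'}a^{i-1}+\delta'W^i\partial_\delta a^{i-1}$. The chain rule gives

$$
\partial_\delta\partial_{\delta'}y_j^l=E_j^l+\sum_{i=2}^{l-1}P^iS^iE^i+\sum_{i=1}^{l-1}P^i\big(\sigma''(y^i)\odot\partial_\delta y^i\odot\partial_{\delta'}y^i\big).
$$

By (3.2), its modulus is $\prec N^{1/2}+RN\prec N^{3/5}$. For $l=n+1$, this is the assertion. For $l\le n$, Taylor's formula and the definition of $U$ give

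$$
|y_j^l-y_{0,j}^l|\le\tfrac14+\Lambda^CN^{3/5}R^2\le\tfrac12.
$$

With Lemma 3.3(a), this yields $|\operatorname{Im}y_j^l|\le1$ and closes the induction. □

### 3.2. The span of the last hidden layer

For a bounded linear functional $\ell$ on complex-valued $C^2([-1,1]^D)$, let $\|\ell\|$ be its norm, and put

$$
\|\ell\|_{\mathcal H'}=\sup\{|\ell(F)|:F\in\mathcal H,\ \|F\|_{\mathbb T}\le1\}<\infty.
$$

We apply $\ell$ to vectors entrywise.

**Lemma 3.5.** *Every such $\ell$ satisfies*

$$
\|\ell\|_{\mathcal H'}\le\Lambda^{2D+1}\sup_{\xi\in Q}|\ell(\sigma_\xi)|+\Lambda^Ce^{-p}\|\ell\|.
$$

*Proof.* Assume $\|\ell\|=1$ and denote the supremum by $E$.

We first treat plane waves. Given $\omega\in\mathbb R^D$, put $\nu=|\omega|_\infty/\Lambda$ and choose $w\in[-\Lambda,\Lambda]^D$ with $\omega=\nu w$. Then

$$
\int_{\mathbb R}\sigma'(w\cdot\zeta+b)e^{-i\nu b}\,db=\frac{\pi\nu}{\sinh(\pi\nu/2)}\,e^{i\omega\cdot\zeta},
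$$

where the factor equals $2$ at $\nu=0$. The part of the integral with $|b|>2D\Lambda$ has norm at most $e^{-\Lambda}$ in $C^2([-1,1]^D)$. Applying $\ell$ to the rest and integrating by parts in $b$ gives at most $(2+4D\Lambda\nu)E$. Therefore

$$
|\ell(e^{i\omega\cdot\zeta})|\le Ce^{\pi|\omega|_\infty/(2\Lambda)}(\Lambda E+e^{-\Lambda}).\tag{3.3}
$$

Next we periodize, with almost no loss in the width of the tube. Let $\psi_0$ be the $8$-periodic triangular wave with slopes $\pm1$ and $\psi_0(t)=t$ on $[-2,2]$. Let $\psi$ be its convolution with $\sqrt{\Lambda/\pi}\,e^{-\Lambda t^2}$. This function is entire and maps $\mathbb R$ into $[-2,2]$. For $|\operatorname{Im}t|\le2/\Lambda$, we have $|\psi'(t)|\le e^{4/\Lambda}$. If also $|\operatorname{Re}t|\le3/2$, then $|\psi(t)-t|\le Ce^{-\Lambda/4}$.

Given $\|F\|_{\mathbb T}\le1$, put $\tilde F(\zeta)=F(\psi(\zeta_1),\dots,\psi(\zeta_D))$. It is periodic, holomorphic and bounded by one for $|\operatorname{Im}\zeta|_1\le\tau'$, where

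$$
\tau'=e^{-4/\Lambda}\tau\ge(\pi/2-3/p)/\Lambda.
$$

Its Fourier coefficients, indexed by $\omega\in\frac\pi4\mathbb Z^D$, thus satisfy $|c_\omega|\le e^{-\tau'|\omega|_\infty}$. Cauchy's estimates on a $c/\Lambda$-neighborhood of the cube give $\|F-\tilde F\|_{C^2}\prec e^{-\Lambda/4}$. Summing the tail of the Fourier series, we obtain for $0<\vartheta\le1$

$$
\Big\|F-\sum_{|\omega|_\infty\le\vartheta\Lambda p}c_\omega e^{i\omega\cdot\zeta}\Big\|_{C^2([-1,1]^D)}\prec e^{-\vartheta p}.\tag{3.4}
$$

Take $\vartheta=1$. The sum has $O((\Lambda p)^D)$ terms, and each satisfies $|c_\omega|e^{\pi|\omega|_\infty/(2\Lambda)}\le e^3$. The lemma follows from (3.3). □

**Theorem 3.6.** *On the event of Lemma 3.3, for every $\theta\in U$ and every $\ell$,*

$$
\|\ell\|_{\mathcal H'}\prec N^{-1/2}|\ell(a^n)|+e^{-p}\|\ell\|.
$$

*Proof.* Take $\xi\in Q$, and let $G,v$ be as in Lemma 3.3(d). By Lemma 3.4,

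$$
\|v\cdot(a^n-a_0^n)\|_{\mathbb T}\prec N^{-1/2}N^{1/2}R=R.
$$

Hence $\|v\cdot a^n-G\sigma_\xi\|_{\mathbb T}\le2\Lambda^{-2D-2}$ at $\theta$, and

$$
|\ell(G\sigma_\xi)|\le\Lambda^CN^{-1/2}|\ell(a^n)|+2\Lambda^{-2D-2}\|\ell\|_{\mathcal H'}.
$$

Apply Lemma 3.5 to the functional $\ell(G\,\cdot)$. Its norm on $C^2$ is $\prec\|\ell\|$. Its norm on $\mathcal H$ is at least $c\|\ell\|_{\mathcal H'}$, because $\|1/G\|_{\mathbb T}\le C$. We get

$$
c\|\ell\|_{\mathcal H'}\le\Lambda^CN^{-1/2}|\ell(a^n)|+2\Lambda^{-1}\|\ell\|_{\mathcal H'}+\Lambda^Ce^{-p}\|\ell\|.
$$

The middle term can be absorbed on the left. □

Lemma 3.3(d) has only polynomial accuracy, which is why it survives changes of the hidden weights. The absorption turns it into accuracy $e^{-p}$.

### 3.3. Estimates on the training error

**Lemma 3.7.** *There is $F_T\in\mathcal H$, real at real points, with $\|F_T\|_{\mathbb T}\le C$ and $\|F_T-T\|_{C^2(\Omega^\pm)}=o(\varepsilon)$.*

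*Proof.* Extend $T|_{\Omega^\pm}$ to compactly supported functions $T^\pm$. Under (R2), use Stein's extension [21], so that $T^\pm\in W^{s,\infty}(\mathbb R^d)$. Under (R1), multiply by a cutoff of Gevrey class $2$, so that $|\widehat{T^\pm}(\omega)|\le Ce^{-c|\omega|^{1/2}}$.

Let $\widehat\chi$ be smooth, real, even, compactly supported and equal to one near zero. Put $F^\pm=T^\pm*\Lambda^d\chi(\Lambda\,\cdot)$. These functions are entire and uniformly bounded for $|\operatorname{Im}\mathbf x|\le2/\Lambda$. Under (R2), the $C^2$-error is $O(\Lambda^{2-s})$, since the moments of $\chi$ of positive order vanish. Under (R1), it is $O(e^{-c\sqrt\Lambda})$. As in [1], set $F_T=\frac{1+z}2F^++\frac{1-z}2F^-$. □

For a real vector $u$ of the same length as $r$, define

$$
\ell_u(F)=u\cdot AF,\qquad|u|_\theta^2=|J(\theta)^\top u|^2+\lambda^2|u|^2.
$$

The vector $\ell_u(a^n)$ is the block of $J^\top u$ that belongs to the output weights. Since $\lambda\ge e^{-p/2}$, Theorem 3.6 gives

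$$
\|\ell_u\|_{\mathcal H'}\prec N^{-1/2}|u|_\theta\qquad(\theta\in U).\tag{3.5}
$$

Put $m=N^{-9/20}$, $\kappa=N^{1/5}$ and $H=N^{2/3}$. Then $\varepsilon=4\lambda m$, $\kappa R=N^{-1/5}$ and $Hm^2\to0$.

**Lemma 3.8.** *On $U$, the first two derivatives of $r$ have norm at most $H$. Also $|r(\theta_0)|\prec1$. For all $\theta,\theta'\in U$ and all $u,\delta,\delta'$,*

$$
|u\cdot\partial_\delta\partial_{\delta'}r(\theta')|\le\kappa|u|_\theta|\delta||\delta'|,\tag{3.6}
$$

$$
\|J(\theta)^\top u\|_*\le|u|_\theta,\tag{3.7}
$$

$$
|u\cdot r(\theta_0)|\le m|u|_{\theta_0}.\tag{3.8}
$$

*Proof.* The first assertions follow from Lemmas 3.3(b) and 3.4. Applying (3.5) to $\partial_\delta\partial_{\delta'}\phi_{\theta'}$ gives (3.6) with a constant $\prec N^{1/10}$.

For (3.7), let $\delta=J(\theta)^\top u$ and $\zeta\in\mathbb T$. Then $\partial_\delta y_j^l(\theta_0;\zeta)=\ell_u(F)$, where

$$
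F=\nabla_\theta y_j^l(\theta_0;\zeta)\cdot\nabla_\theta\phi_\theta(\cdot).
$$

Lemmas 3.3(c) and 3.4 give $\|F\|_{\mathbb T}\prec N^{1/2}+N^{1/2}N^{3/5}R\prec N^{7/10}$. By (3.5), $4R|\ell_u(F)|\prec N^{-1/5}|u|_\theta$. This proves (3.7).

Finally, $u\cdot r(\theta_0)=\ell_u(\phi_{\theta_0}-F_T)+u\cdot A(F_T-T)$. The first term has modulus $\prec N^{-1/2}|u|_{\theta_0}$. The second is bounded by $o(\varepsilon)|u|\le o(m)|u|_{\theta_0}$. □

**Theorem 3.9.** *On the event of Lemma 3.3, all iterates of the three schemes lie in $U$. The tolerance $\mathcal L\le\varepsilon^2$ is reached within $3\log\log(1/\varepsilon)$ iterations by (I), within $C/\varepsilon$ iterations by (M), and within $N^2/\varepsilon^2$ iterations by (G).*

*Proof. Scheme (I).* Put $m_t=|(K_t+\mu_t)^{-1/2}r_t|$ and $u_t=(K_t+\mu_t)^{-1}r_t$. By (3.8), $m_0\le m$. By (3.7),

$$
\|\delta_t\|_*\le|u_t|_{\theta_t}\le m_t,\qquad|r_t+J_t\delta_t|=\mu_t|u_t|\le\sqrt{\mu_t}\,m_t.
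$$

Suppose that $\theta_t,\theta_{t+1}\in U$. Estimate the Taylor remainder of $r_{t+1}$ by (3.6), with $\theta=\theta_{t+1}$. This gives

$$
m_{t+1}\le\frac{\beta_t}{\beta_{t+1}}m_t+\frac\kappa2m_t^2.
$$

The series $\sum\beta_t^{-1}$ and $\sum\beta_{t+1}\beta_t^{-2}$ converge. If $\beta_im_i\le2m$ for all $i\le t$, then the path up to $\theta_{t+1}$ has $\|\cdot\|_*$-length at most $Cm\le R$. The recursion then yields

$$
\beta_{t+1}m_{t+1}\le m+C\kappa m^2\le2m.
$$

By induction, these bounds hold for all $t$. Consequently,

$$
|r_{t+1}|\le2\lambda m+2Hm^2\beta_t^{-2}\le\tfrac12(\varepsilon+\beta_t^{-2}).
$$

This is at most $\varepsilon$ once $\beta_t^2\ge1/\varepsilon$. Since $3\log(3/2)>1$, the stated count follows.

*One step of (M) or (G).* Both steps have the form $\delta=-J^\top u$ with $u=\Psi(K)r$, where $\mu\ge\lambda^2$ and

$$
\frac1{2(\eta+\mu)}\le\Psi(\eta)\le\frac1{\eta+\mu}
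$$

on the spectrum of $K$. For (G), take $\mu=N^2/4\ge H^2$. In both cases define $q$ by (2.2).

Put $m(\theta)=|(K+\lambda^2)^{-1/2}r|$, the norm of $r$ dual to $|\cdot|_\theta$. Suppose that

$$
\|\theta-\theta_0\|_*\le R/2,\qquad m(\theta)\le2m,\qquad|r|>\varepsilon.\tag{3.9}
$$

Then $\|\delta\|_*\le|u|_\theta\le m(\theta)\le2m$, so $\theta+\delta\in U$.

Let $\eta_0=|r|^2/(4m^2)>4\lambda^2$. The projection of $r$ onto the eigenvalues of $K$ below $\eta_0/4$ has squared norm at most $(\eta_0/2)m(\theta)^2\le|r|^2/2$. Hence

$$
q\ge\frac{\eta_0}{2\eta_0+8\mu}\ge\frac1{10}\min\{1,\eta_0/\mu\}.\tag{3.10}
$$

We also have

$$
|u|_\theta^2\le|r|^2\Big(\frac q\mu+\frac{\lambda^2}{\mu^2}\Big)\le4m^2\Big(\frac{q\eta_0}\mu+\frac{\eta_0^2}{4\mu^2}\Big).
$$

Use this bound if $\eta_0\le\mu$, and use $|u|_\theta\le2m$ otherwise. With (3.10), both cases give

$$
\|\delta\|_*\le|u|_\theta\le20mq.\tag{3.11}
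$$

Next, $r+J\delta=(I-K\Psi(K))r$ has dual norm at most $m(\theta)$. By (3.6), the Taylor remainder has dual norm at most $\kappa|\delta|^2/2$, and $|\cdot|_\theta\le(1+\kappa|\delta|)|\cdot|_{\theta+\delta}$. Since $|\delta|\le m(\theta)$, it follows that

$$
m(\theta+\delta)\le e^{2\kappa|\delta|}m(\theta).\tag{3.12}
$$

Finally, $|r+J\delta|^2\le(1-q/2)|r|^2$ and $|\delta|^2\le q|r|^2/\mu$. If $\mu\ge5H|r|$, the Taylor remainder has Euclidean norm at most $q|r|/10$. In that case

$$
\mathcal L(\theta+\delta)\le(1-q/4)\mathcal L(\theta).\tag{3.13}
$$

In particular, every step of (G) taken under (3.9) satisfies (3.13).

*The iterates stay in $U$.* Condition (3.9) holds initially, unless the scheme stops at once. As long as $|r|>\varepsilon$, (3.13) bounds the sum of $q$ over the accepted steps by $8\log(|r(\theta_0)|/\varepsilon)\prec1$. By (3.11), the path length is $\prec m$, and hence at most $R/2$. By (3.12), $m(\theta)\le e^{\kappa R}m\le2m$. Thus (3.9) persists until the scheme stops. Including the last step, we have

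$$
\sum_{\text{accepted }t}|u_t|_{\theta_t}\prec m.\tag{3.14}
$$

*Iteration counts.* For (G), (3.10) gives $q\ge\varepsilon^2/(10m^2N^2)$. The number of steps is therefore $\prec m^2N^2/\varepsilon^2$, which proves the claim.

For (M), a rejection requires $\mu<5H|r|$, so $\mu$ stays in $[\lambda^2,N^2]$. Group the iterations into dyadic phases with $\rho/2<|r|\le\rho$. Within a phase, every step with $\mu>\max\{15H\rho,\lambda^2\}$ is accepted. After $O(\log(N/\varepsilon))$ steps, $\mu$ is at most this threshold, and it remains so until the phase ends.

From then on, (3.10) gives $q\ge\min\{1,\rho\}/10$, so the phase ends after $O(1+1/\rho)$ further accepted steps. Summing over the phases gives

$$
O\big(1/\varepsilon+\log^2(N/\varepsilon)\big)=O(1/\varepsilon)
$$

accepted steps. Since $\mu\in[\lambda^2,N^2]$, rejections outnumber acceptances by at most $O(\log(N/\varepsilon))$. □

**Remark.** Only the linearity of $A$, its bound on $C^2$, and Lemma 3.7 were used. Theorem 3.9 therefore also covers noiseless least-squares regression and collocation for other linear second-order problems with bounded coefficients, under the same regularity of the target. The matrix $K$ may be singular.

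### 3.4. Error bound by the discrete loss

**Lemma 3.10.** *If $F\in\mathcal H$ is real at real points, then*

$$
\|F\|_{1,\Omega^\pm}+\|[F]\|_{0,\Gamma}\le C\Lambda^{3/4}|AF|+\Lambda^Ce^{-p}\|F\|_{\mathbb T}.
$$

*Proof.* Denote the left side by $E$, and let $e_F$ stand for quantities bounded by $\Lambda^Ce^{-p}\|F\|_{\mathbb T}$. Put

$$
\mathcal R=\|k\Delta F\|_{0,\Omega^\pm}+\|[F]-\alpha k^-\partial_{\mathbf n}F^-\|_{0,\Gamma}+\|[k\partial_{\mathbf n}F]\|_{0,\Gamma}+\|F\|_{0,\partial\Omega}.
$$

The pullbacks of these residuals and of $\nabla F$ to the patches are holomorphic within distance $c/\Lambda$ of the parameter cubes. They are bounded there by $C\Lambda^2\|F\|_{\mathbb T}$. Lemma B.1 gives

$$
\mathcal R\le C|AF|+e_F,\qquad\|\nabla F\|_{1,\Omega^\pm}\le C\Lambda^{3/2}E+e_F.
$$

The trace inequality $\|v\|_{0,\partial G}^2\le C\|v\|_{0,G}\|v\|_{1,G}$ on Lipschitz domains [22] then yields $\|\nabla F\|_{0,\partial\Omega}\le C\Lambda^{3/4}E+e_F$.

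Green's formula, with the outer normal on $\partial\Omega$, gives

$$
\begin{aligned}
\int_{\Omega^+\cup\Omega^-}k|\nabla F|^2+\frac1\alpha\int_\Gamma[F]^2
={}&-\int_{\Omega^+\cup\Omega^-}kF\Delta F+\int_{\partial\Omega}kF\partial_{\mathbf n}F\\
&-\int_\Gamma[k\partial_{\mathbf n}F]F^++\frac1\alpha\int_\Gamma([F]-\alpha k^-\partial_{\mathbf n}F^-)[F].
\end{aligned}
$$

The broken Poincaré inequality [1, Lemma 3.2] states that

$$
\|F\|_{0,\Omega}\le C(\|\nabla F\|_{0,\Omega^\pm}+\|[F]\|_{0,\Gamma}+\|F\|_{0,\partial\Omega}).
$$

Combining these facts, we get $E^2\le C(\Lambda^{3/4}\mathcal RE+\mathcal R^2+e_F^2)$, which proves the lemma. □

We can now state the main result.

**Theorem 3.11.** *Let $n\ge2$ and $0<\gamma\le\gamma_0(d,n)$, and let Assumptions 3.1 and 3.2 hold. Initialize the network as in Section 2.3. There is $N_0$, depending on the problem and on $n,\gamma,c_0$, such that the following holds for $N\ge N_0$ with probability at least $1-1/N$. Each of (I), (M) and (G) stops within the number of iterations in Theorem 3.9, and its output satisfies*

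$$
\|T-\phi_\theta\|_{1,\Omega^\pm}+\|[T-\phi_\theta]\|_{0,\Gamma}\le
\begin{cases}
\exp(-N^{\gamma/4}/3)&\text{under (R1)},\\
CN^{-\gamma(s-11/4)}\log N&\text{under (R2)}.
\end{cases}
$$

*Proof.* By Theorem 3.9, $\theta\in U$ and $|r(\theta)|\le\varepsilon$. The function $F=\phi_\theta-F_T$ satisfies $|AF|\le2\varepsilon$ and $\|F\|_{\mathbb T}\prec1+N^{1/2}R$. Lemmas 3.7 and 3.10 bound the error by $C\Lambda^{3/4}\varepsilon$. Inserting the two values of $\varepsilon$ completes the proof. □

Under (R1), we have $N=(2\log(1/\varepsilon))^{4/\gamma}$. With the grids described after Assumption 3.1, the whole run of (I) costs a number of arithmetic operations and activation evaluations that is polylogarithmic in $1/\varepsilon$.

## 4. Comparison of the optimizers

### 4.1. A lower bound for gradient descent

Under (R1), scheme (I) stops after $O(\log N)$ steps. Gradient descent on the same network needs more than any power of $N$, for every choice of data satisfying (R1).

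**Theorem 4.1.** *Under the hypotheses of Theorem 3.11 with (R1), there is $\vartheta>0$ such that, for large $N$ and with probability at least $1-CN^{-1/25}$, scheme (G) needs at least $\varepsilon^{-\vartheta}=\exp(\vartheta N^{\gamma/4}/2)$ steps to reach $\mathcal L\le\varepsilon^2$.*

*Proof.* Let $\bar K=\mathbb E_{\rm out}K(\theta_0)$, which depends only on the hidden layers. By (3.2),

$$
|\ell_u(a_0^n)|^2\le u\cdot\bar Ku\prec N\|\ell_u\|_{\mathcal H'}^2.\tag{4.1}
$$

Let $\theta\in U$. Apply $\ell_u$ and $\ell_v$ to the two variables of $\Theta-\mathbb E_{\rm out}\Theta$. Lemma 3.3(c) and (3.5) give $|u\cdot(K(\theta_0)-\bar K)v|\prec N^{-1/2}|u|_\theta|v|_\theta$. By (3.6), $|(J(\theta)-J(\theta_0))^\top u|\le\kappa R|u|_\theta$. Hence

$$
|u\cdot(K(\theta)-\bar K)v|\le CN^{-1/5}|u|_\theta|v|_\theta.\tag{4.2}
$$

*A small eigenvalue.* Fix a cube in $\Omega^+$. Let $V$ be the space of real trigonometric polynomials in $\mathbf x$ with this period cube and with frequencies $|\omega|_\infty\le\Lambda p/20$. Then $\dim V\ge c(\Lambda p)^d$, and $\|F\|_{\mathbb T}\prec e^{p/10}\|F\|_{0,\Omega^+}$ on $V$. Lemma 3.10 gives $|AF|\ge e^{-p/8}\|F\|_{\mathbb T}$ on $V$.

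For $u=AF$, we have $\ell_u(F)=|u|^2$, so $\|\ell_u\|_{\mathcal H'}\ge e^{-p/8}|u|$. By Theorem 3.6, (4.1) and the min-max principle, $\bar K$ has at least $c(\Lambda p)^d$ eigenvalues that are at least $e^{-p/2}$.

On the other hand, the restrictions to $z=\pm1$ of the exponentials in (3.4) span a space of dimension at most $C(\vartheta\Lambda p)^d$. If $\ell_u$ annihilates them, then $\|\ell_u\|_{\mathcal H'}\prec e^{-\vartheta p}|u|$. By (4.1), at most $C(\vartheta\Lambda p)^d$ eigenvalues exceed $N^2e^{-2\vartheta p}$.

Fix $\vartheta$ with $C\vartheta^d<c$. Then $\bar K$ has a unit eigenvector $u$, chosen as a function of the hidden layers, whose eigenvalue satisfies

$$
e^{-p/2}\le\eta\le N^2e^{-2\vartheta p}.
$$

Since $\lambda^2\le\eta$, (4.2) gives $|u|_\theta\le2\sqrt\eta$ on $U$.

*The initial component.* Put $Z_t=u\cdot r_t$. Then $Z_0=W^{n+1}\ell_u(a_0^n)-u\cdot AT$. Theorem 3.6 and (4.1) give

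$$
|\ell_u(a_0^n)|\ge N^{-1/100}\sqrt\eta,
$$

a property of the hidden layers alone. Every hyperplane section of a unit cube has volume at most $\sqrt2$ [23]. Conditionally on such hidden layers, $Z_0$ therefore has density at most $CN^{51/100}/\sqrt\eta$. Outside an additional event of probability $CN^{-1/25}$, we have $|Z_0|\ge N^{-11/20}\sqrt\eta$.

*Its persistence.* With $u_t=2N^{-2}r_t$, Taylor's formula, (3.6) and (4.2) give

$$
|Z_{t+1}-Z_t|\le\eta|u_t|+CN^{-1/5}\sqrt\eta\,|u_t|_{\theta_t}.
$$

We have $|u_t|\prec N^{-2}$. For $t\le\eta^{-1/2}$, summing and using (3.14) yields $|Z_t-Z_0|\prec N^{-13/20}\sqrt\eta$. Thus

$$
|r_t|\ge|Z_t|\ge\tfrac12N^{-11/20}e^{-p/4}>\varepsilon.
$$

Finally, $\eta^{-1/2}\ge e^{\vartheta p}/N\ge\varepsilon^{-\vartheta}$. □

### 4.2. Discussion

Scheme (I) reverses the usual damping strategy. Its first step solves the linearized problem to the final tolerance. The later steps only have to cancel Taylor remainders, and (3.6) shows that short steps suffice for this. The growing damping keeps them from pursuing directions that are already below the tolerance. We have not proved that the bound $C/\varepsilon$ for (M) is sharp.

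The results are asymptotic and assume exact arithmetic. The exponent $\gamma_0$ is small, so they give no quantitative prediction for the widths $10$ and $20$ used in [1]. The scaled first layer with random biases also differs from the initialization used there. It is needed in the proof, because it keeps the deeper nodes away from their poles on the whole tube.

The parameters remain close to their initial values. We do not claim that training the hidden layers is better than freezing them. The theorems show that training all of them, as is done in practice, attains an accuracy far below any power of $1/N$. Solutions with corner singularities that violate (R2) are not covered.

## 5. Conclusions

We bounded the error of the network that is actually produced by training an axis-augmented PINN, for any fixed depth $n\ge2$. For piecewise analytic geometry and solutions, well-spread points and a scaled first layer, polylogarithmic width suffices with high probability. No bound on the trained network, no accuracy of the discrete loss, and no success of the optimizer has to be assumed. In the same setting, LM with increasing damping is exponentially faster than the gradient descent scheme (G). It remains open whether the scaling of the first layer can be removed, and what the best exponent in the width is.

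## Appendix

### A. Proof of Lemma 3.3

We use the Hoeffding, Chernoff and Hanson–Wright inequalities, and the bound $\|W^l\|\le C$, which fails with probability at most $2e^{-N}$; see [24]. In particular, for a fixed $v\in\mathbb C^N$ and a row $W_j^l$ with $l\ge2$,

$$
|W_j^l\cdot v|\le N^{-1/2}|v|\log N\tag{A.1}
$$

except with probability $Ce^{-c\log^2N}$.

We expose the layers in order and condition on the estimates for the earlier layers. It suffices to prove each estimate at fixed $\zeta,\zeta'$, with this failure probability. Indeed, the functions concerned have Lipschitz constants at most $N^C$ on $\mathbb T$, so a union bound over the nodes and a net of polynomial size applies.

**(a)** By (3.1) and the formula $\tanh y-\tanh y'=\sinh(y-y')/(\cosh y\cosh y')$,

$$
|\sigma_\xi(\zeta)-\sigma_\xi(\operatorname{Re}\zeta)|\le Cp\,\cosh^{-2}(w\cdot\operatorname{Re}\zeta+b).
$$

Integration in $b$ shows that the mean square of the left side is at most $Cp^2/\Lambda=C\Lambda^{-1/2}$. Hoeffding's inequality gives

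$$
|a^l(\zeta)-a^l(\operatorname{Re}\zeta)|\le CN^{1/2}\Lambda^{-1/4}\tag{A.2}
$$

for $l=1$. If (A.2) holds for $l-1$, then (A.1) proves (a) for layer $l$. In particular, $|\operatorname{Im}y^l|_\infty\le1$. The bounds on $\sigma'$ and $\|W^l\|$ then give (A.2) for $l$.

**(b)** Apply (A.1) to $a^n(\zeta)$, which has norm at most $CN^{1/2}$. Apply it also to the columns of $\partial a^{l-1}/\partial a^i$, which have bounded norm and do not depend on $W^l$.

**(c)** Let $X(\zeta)$ be the Jacobian of $a^n(\zeta)$ in the hidden parameters. By (3.2), $\|X\|\prec N^{1/2}$. The first quantity equals $W^{n+1}X(\zeta')\nabla_\theta y_j^l(\zeta)$. The vector multiplying $W^{n+1}$ is independent of it and has norm $\prec N$, so (A.1) applies.

The part of $\Theta$ that depends on $W^{n+1}$ is the quadratic form with matrix $X(\zeta)X(\zeta')^\top$. Its Frobenius norm is $\prec N^{3/2}$. By the Hanson–Wright inequality, the form deviates from its mean by at most $N^{-1}\log^2N$ times this norm, with the required probability.

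**(d)** Divide $Q$ into $\prec1$ congruent cells of diameter at most $\Lambda^{-2D-3}$. By Chernoff's inequality, each contains the parameters of at least $\Lambda^{-C}N$ first-layer nodes. Fix a cell, and let $v^1$ be the vector that averages these nodes. For every $\xi$ in the cell,

$$
|v^1|\prec N^{-1/2},\qquad\|v^1\cdot a^1-\sigma_\xi\|_{\mathbb T}\le Cp^2\Lambda^{-2D-3}.\tag{A.3}
$$

For $2\le l\le n$, put

$$
v^l=W^lv^{l-1},\qquad G_l=\frac2N\sum_j\sigma'(y_j^l).
$$

Then $|v^l|\prec N^{-1/2}$. At real points $|y^l|^2\le CN$, so at least half of the entries of $y^l$ are bounded, and $G_l\ge c$. By (a), $c\le|G_l|\le C$ on all of $\mathbb T$. We claim that

$$
\|v^l\cdot a^l-G_l\,(v^{l-1}\cdot a^{l-1})\|_{\mathbb T}\prec N^{-1/2}.\tag{A.4}
$$

Together with (A.3), this proves (d) with $G=G_2\cdots G_n$ and $v=v^n$.

To prove (A.4), write $a=a^{l-1}(\zeta)$, $v=v^{l-1}$ and $W=W^l$. Then $|a|_\infty\prec1$ and $|v|_1\prec1$. Multiply $\sigma$ and $\sigma'$ by a smooth cutoff in $\operatorname{Im}y$ that equals one on $[-1,1]$ and vanishes outside $[-3/2,3/2]$. Call the results $\sigma_0$ and $\sigma_1$. They have bounded real derivatives on $\mathbb C$. On the event (a), the difference in (A.4) is the sum of the independent variables

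$$
Y_j=(W_j\cdot v)\sigma_0(W_j\cdot a)-\frac2N(v\cdot a)\sigma_1(W_j\cdot a).
$$

Each entry $W_{ji}$ has mean zero, variance $2/N$ and size $O(N^{-1/2})$. Taylor expansion in this entry gives

$$
\mathbb E[W_{ji}\sigma_0(W_j\cdot a)]=\frac2N\mathbb E[d\sigma_0(W_j\cdot a)\,a_i]+O(N^{-3/2}|a_i|^2),
$$

where $d\sigma_0$ is the real differential. It is multiplication by $\sigma_1$ unless $|\operatorname{Im}(W_j\cdot a)|>1$. By (A.1) and (A.2), this has probability at most $Ce^{-c\log^2N}$. Multiplying by $v_i$ and summing, we obtain $|\mathbb EY_j|\prec N^{-3/2}$.

Each $Y_j$ is sub-Gaussian with parameter at most $C(N^{-1/2}|v|+N^{-1}|v\cdot a|)\prec N^{-1}$. Hoeffding's inequality now gives (A.4). □

### B. Sampling and inverse inequalities

**Lemma B.1.** *Let $I=[0,1]^{d'}$ with $d'\le d$. Let $v$ be holomorphic and bounded by $B$ within distance $c/\Lambda$ of $I$. Suppose that every open axis-parallel cube of side $h$ in $I$ contains at least $c_0h^{d'}M$ of the points $\mathbf x_i\in I$. Then*

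$$
\|v\|_{0,I}\le C\Big(\frac1M\sum_i|v(\mathbf x_i)|^2\Big)^{1/2}+CBe^{-p},\qquad
\|\nabla v\|_{0,I}\le C\Lambda p^2\|v\|_{0,I}+CB\Lambda^2e^{-p}.
$$

*Proof.* Divide $I$ into congruent cubes $I'$ whose side is a sufficiently small multiple of $1/\Lambda$. On each, let $P$ be the Taylor polynomial of $v$ at the center, of degree $\lceil p\rceil$ in each variable. Cauchy's estimates give $|v-P|\le CBe^{-p}$ and $|\nabla(v-P)|\le CB\Lambda e^{-p}$ on $I'$.

The polynomial inverse inequalities [25] read

$$
\|\nabla P\|_{0,I'}\le C\Lambda p^2\|P\|_{0,I'},\qquad|I'|^{1/2}\|\nabla P\|_{L^\infty(I')}\le C\Lambda p^{d'+2}\|P\|_{0,I'}.
$$

The first of these proves the gradient estimate. For the sampling estimate, divide $I'$ into congruent cubes $I''$ of side between $h$ and $2h$. Then

$$
\|P\|_{0,I'}\le\Big(\sum_{I''}|I''|\min_{I''}|P|^2\Big)^{1/2}+Ch\Lambda p^{d'+2}\|P\|_{0,I'}.
$$

The last term can be absorbed, because $h\Lambda p^{d+2}\to0$. By hypothesis,

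$$
|I''|\min_{I''}|P|^2\le\frac CM\sum_{\mathbf x_i\in\operatorname{int}I''}\big(|v(\mathbf x_i)|^2\big)+C|I''|B^2e^{-2p}.
$$

Summing over all cubes completes the proof. □
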